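# How systematic sampling selection depends on its normalizing constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systematic sampling selects particles by laying a comb, that is, an arithmetic progression, along their cumulated weights. The selection error is studied here as a function of the comb, at any fixed step of a Feynman–Kac particle system that is neither sorted nor shuffled. The weights are assumed to be bounded above and away from zero, and their law must have a smooth component. Let $T\le N^{1-\gamma}$, with $\gamma>0$. When their limiting variance is positive, the errors for $N-T,\dots,N+T$ offspring behave jointly like independent Gaussian variables, although they come from the same particles and the same uniform variable. If $T\to\infty$, choosing the combs in this range after seeing the particles can shift the final estimate by $\Sigma\sqrt{2\log T/N}$ and no more, up to $o_P(N^{-1/2})$. The constant $\Sigma$ is the sum of the standard deviations of the selection steps. If $T$ is bounded, no choice of combs spoils the rate $N^{-1/2}$.

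*Keywords:* Feynman–Kac formulae, sequential Monte Carlo, systematic sampling, Gaussian fields, extreme values.

*2020 Mathematics Subject Classification:* Primary 65C35, 60F17. Secondary 60G70, 60J05.

## 1. Introduction

Consider a Markov chain on a Polish space $E$, with initial law $\eta_0$ and kernels $(K_n)_{n\ge1}$. Let $(g_n)_{n\ge1}$ be measurable weight functions, each bounded above and away from zero. The associated Feynman–Kac measures are given by

$$\alpha_n=\eta_{n-1}(g_n),\qquad \hat\eta_{n-1}(f)=\eta_{n-1}(g_nf)/\alpha_n,\qquad \eta_n=\hat\eta_{n-1}K_n .$$

Particle methods [7] imitate the passage from $\eta_{n-1}$ to $\hat\eta_{n-1}$ by a selection, and the passage to $\eta_n$ by a mutation. In systematic sampling selection [2, 3], the weights are laid end to end, and each particle receives one offspring for every tooth of a comb falling in its segment. The spacing $\alpha$ of the comb is the normalizing constant of the weights. In the ordinary algorithm, $\alpha$ is the mean weight $\bar g$ and the offset of the comb is uniform.

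Gentil and Rémillard [11] proved a central limit theorem for the error $Z^N(\alpha)$ of the first selection, for a deterministic $\alpha$. For the passage to $\alpha=\bar g$, their Remark 3.4 hesitates between two scenarios: either $Z^N$ can be formally differentiated in $\alpha$, or it is tight in $\alpha$. Behind this lies a broader question.

*What does the error look like as a function of the comb, and how far can the output of the algorithm be moved by choosing the combs after seeing the particles?*

The question is relevant whenever the number of offspring is adapted to the sample, or the offset is not drawn at random. It is answered below for every fixed horizon, under a smoothness condition on the weights, and for combs giving $N\pm T$ offspring with $T\le N^{1-\gamma}$. Asking for a single additional offspring renews the selection error completely, and neither scenario of [11] holds. Still, no comb in this range is very bad. As $T\to\infty$, the worst one costs $\sqrt{2\log T}$ standard deviations, and these costs add up over the steps.

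Systematic sampling can fail to converge when the particles come in an unfavourable order [9, 11, 12]. Gerber, Chopin and Whiteley [12] showed that sorting restores consistency, and that on the line it does so for Kitagawa's deterministic offset [13] as well. Flenghi and Jourdain [10] handled the random normalization in a central limit theorem for one step of stratified selection. The joint behaviour of the errors of different combs does not seem to have been considered. The closest result in spirit concerns the periodogram, whose largest ordinates behave like those of independent variables [6].

The proofs use the chain of partial sums modulo one from [11], and the Gaussian comparison of smoothed maxima from [4, 5]. The main obstacle is that every comb depends on the total weight, and a change of order one in that total renews the error. It is overcome by a Lindeberg exchange in which the total weight is never replaced.

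Section 2 describes the algorithm and the limiting field. Section 3 contains the main results, which rest on estimates for a single step proved in the appendix. Section 4 makes comparisons with the fixed normalization of [11] and with simple random sampling.

## 2. Algorithm and limiting field

### 2.1. General algorithm

Fix $\gamma>0$ and a *tolerance* $T=T_N\in[0,N^{1-\gamma}]$. Decreasing $\gamma$ if necessary, assume that $\gamma\le1/4$. Set $\mathcal C_T=[-T,T]\times[0,1)$.

The system starts from $N_0=N$ independent particles of law $\eta_0$. Given $\xi_{n-1}^1,\dots,\xi_{n-1}^{N_{n-1}}$, let $F_n^k=\sum_{j\le k}g_n(\xi_{n-1}^j)$. For $(t,u)\in\mathcal C_T$, define

$$\alpha(t)=\frac{F_n^{N_{n-1}}}{N+t},\qquad M_n^k(t,u)=\Big\lfloor u+\frac{F_n^k}{\alpha(t)}\Big\rfloor-\Big\lfloor u+\frac{F_n^{k-1}}{\alpha(t)}\Big\rfloor .$$

- **Selection.** A pair $(t_n,u_n)\in\mathcal C_T$ is chosen. Each $\xi_{n-1}^k$ is repeated $M_n^k(t_n,u_n)$ times, in the order of the parents. This gives a sequence $\hat\xi_{n-1}$ of length $N_n=\lfloor N+t_n+u_n\rfloor$.
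- **Mutation.** Given everything so far, the $\xi_n^k$ are independent, with laws $K_n(\hat\xi_{n-1}^k,\cdot)$.

A *rule* is any measurable way of choosing $(t_n,u_n)$ from the present and past particles and from auxiliary randomness. The ordinary algorithm is the rule $t_n=0$, with independent uniform $u_n$.

The estimate of $\eta_n$ is $\eta_n^N=N_n^{-1}\sum_k\delta_{\xi_n^k}$. For bounded measurable $f$, the *error field* of the $n$th selection is

$$Y_n^N(f;t,u)=\frac1{\sqrt N}\sum_k\Big(M_n^k(t,u)-\frac{g_n(\xi_{n-1}^k)}{\alpha(t)}\Big)f(\xi_{n-1}^k).$$

### 2.2. The smoothness condition

Call a law $\nu$ on $E$ *$(\rho,\lambda)$-smooth for $g$* if $\nu\circ g^{-1}$ dominates $\rho$ times the uniform law on some interval of length $\lambda$.

**(S)** The law $\eta_0$ is $(\rho,\lambda)$-smooth for $g_1$, for some $\rho,\lambda>0$. For every $n\ge1$, there are $\rho,\lambda>0$ and a Borel set $A_n$ with $\hat\eta_{n-1}(A_n)>0$, such that $K_n(x,\cdot)$ is $(\rho,\lambda)$-smooth for $g_{n+1}$ whenever $x\in A_n$.

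For instance, (S) holds on $\mathbb R^d$ if $\eta_0$ and the $K_n$ have positive, jointly continuous densities and the $g_n$ are $C^1$ and not constant. To see it, take a ball for $A_n$, and use the weight as a local coordinate near a non-critical point. No mixing of the kernels is required. Discrete weights, such as those of the image model in [11], are excluded.

### 2.3. The limiting field

Given a sequence $x=(x_k)_{k\ge1}$, functions $g$ and $f$, a frequency $\beta>0$ and a phase $s$, set $F_k=\sum_{j\le k}g(x_j)$ and

$$m_k(\beta,s)=\lfloor s+\beta F_k\rfloor-\lfloor s+\beta F_{k-1}\rfloor,$$

$$d_k(\beta,s)=f(x_k)\big(m_k-\beta g(x_k)\big)=f(x_k)\big(\{s+\beta F_{k-1}\}-\{s+\beta F_k\}\big),$$

where $\{\cdot\}$ is the fractional part. Let $\hat x$ be the sequence in which $x_k$ is repeated $m_k(\beta,s)$ times. For bounded $H$ on $E^{\mathbb N}$, put

$$\mathcal S_\beta H(x)=\int_0^1\sum_{i=1}^{m_1(\beta,s)}H(\hat x_i,\hat x_{i+1},\dots)\,ds. \tag{1}$$

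If $H$ depends only on the first coordinate, then $\mathcal S_\beta H=\beta gH$.

The population seen from a typical index is described by the following laws on $E^{\mathbb N}$, where $g=g_n$ in the second formula:

$$\Lambda_0=\eta_0^{\otimes\mathbb N},\qquad \hat\Lambda_{n-1}(H)=\Lambda_{n-1}(\mathcal S_{1/\alpha_n}H),\qquad \Lambda_n=\hat\Lambda_{n-1}K_n^{\otimes\mathbb N}.$$

The first marginals of $\hat\Lambda_{n-1}$ and $\Lambda_n$ are $\hat\eta_{n-1}$ and $\eta_n$.

With $g=g_n$, $\beta_0=1/\alpha_n$ and $d_k(s)=d_k(\beta_0,s)$, define

$$q_0(v;x)=\int_0^1d_1(s)d_1(s+v)\,ds,$$

$$q_j(v;x)=\int_0^1d_1(s)\big[d_{1+j}(s+v)+d_{1+j}(s-v)\big]ds,\qquad j\ge1,$$

and

$$R_n(v)=\sum_{j\ge0}\Lambda_{n-1}\big(q_j(v;\cdot)\big),\qquad \sigma_n^2(f)=R_n(0). \tag{2}$$

Lemma 3.2 shows that, under (S), $R_n$ is even, $1$-periodic, Lipschitz and positive definite, with mean zero. Hence there is a continuous, stationary, centred Gaussian field $G_n$ such that

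$$\mathbb E\,G_n(t,u)G_n(t',u')=\int_0^1R_n\big(u'-u+(t'-t)z\big)\,dz. \tag{3}$$

Here $z$ stands for the position in the population, and $u'-u+(t'-t)z$ for the shift between the two combs at that position. When $t'-t$ is a nonzero integer, the shift runs through whole periods and (3) vanishes.

## 3. Results for systematic sampling selection

Constants $c,C>0$ may change from line to line. They may depend on the model, the step, the test function and $\gamma$, but never on $N$, $T$ or the rule.

**Theorem 3.1.** *Assume* (S) *and $T\le N^{1-\gamma}$. Fix $n\ge1$ and a bounded measurable $f$, and let the earlier selections follow any rule. Write $Y=Y_n^N(f;\cdot)$ and $\sigma=\sigma_n(f)$. Let $u(t)\in[0,1)$, $t\in\mathbb Z$, be any deterministic offsets.*

*(i) If $T$ is fixed, then $Y$ converges in law to $G_n$ for the uniform norm on $\mathcal C_T$.*

*(ii) If $\sigma>0$, and $\Phi$ denotes the standard normal distribution function, then*

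$$\sup_{(z_t)}\Big|\,\mathbb P\big(Y(t,u(t))\le\sigma z_t\ \text{ for all integers }|t|\le T\big)-\prod_{|t|\le T}\Phi(z_t)\Big|\le CN^{-c}.$$

*(iii) If $T\to\infty$, then both $\sup_{\mathcal C_T}Y$ and $\max_{t\in\mathbb Z,\,|t|\le T}Y(t,u(t))$ are equal to $\sigma\sqrt{2\log T}+o_P(1)$.*

The estimates are uniform in the offsets, so one may also take $u(t)\equiv U$, with $U$ uniform and independent of the particles. A criterion for $\sigma>0$ is given in Proposition 4.1.

To describe the effect on the final estimate, set $h_n=f-\eta_n(f)$ and $h_{p-1}=g_pK_ph_p/\alpha_p$ for $1\le p\le n$. Note that $\eta_p(h_p)=0$ for every $p$. Define

$$\Sigma_n(f)=\sum_{p=1}^n\sigma_p(K_ph_p),\qquad V_n(f)=\eta_0(h_0^2)+\sum_{p=1}^n\hat\eta_{p-1}\big(K_p(h_p^2)-(K_ph_p)^2\big).$$

The quantity $V_n(f)$ is the variance due to the initial sample and the mutations alone.

**Theorem 3.2.** *Assume* (S) *and $T\le N^{1-\gamma}$. Fix $n\ge1$ and a bounded measurable $f$, and set $\mathcal E_N=\sqrt N\,(\eta_n^N(f)-\eta_n(f))$.*

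*(i) For every rule, there are variables $\Xi_N$ converging in law to $\mathcal N(0,V_n(f))$ with the following property. If $T$ is bounded, $\mathcal E_N-\Xi_N$ is tight. If $T\to\infty$,*

$$|\mathcal E_N-\Xi_N|\le\Sigma_n(f)\sqrt{2\log T}+o_P(1).$$

*(ii) Let $T\to\infty$ and $\theta\in[-1,1]$. There is a rule for which*

$$\mathcal E_N-\theta\,\Sigma_n(f)\sqrt{2\log T}\ \Longrightarrow\ \mathcal N(0,V_n(f)).$$

*The offsets may be imposed on this rule, either as constants or as independent uniform variables that it is allowed to see.*

**Remark 3.1.** With $T=0$, part (i) says that the offset need not be random. The error is $O_P(N^{-1/2})$ for Kitagawa's constant offset without sorting, and even for offsets chosen maliciously. With $\theta=0$, part (ii) says that a tolerance growing arbitrarily slowly suffices to remove the selection noise for a given $f$. The rules in (ii) use the functions $K_ph_p$, which are usually unknown. They establish sharpness and are not proposed as algorithms.

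The following conventions are used in the proofs. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The symbol $O^*(z)$ denotes a quantity bounded by $C(\log N)^Cz$.

A function $H$ on $E^{\mathbb N}$, possibly depending on $N$, is *local* if it is $O^*(1)$ and depends only on the first $w=O^*(1)$ coordinates. Estimates are uniform over local functions with given implicit constants, so union bounds over polynomially many are allowed. In sums over an interval $B$ of indices, terms that would involve particles beyond the last one are omitted.

**Lemma 3.1.** *Assume* (S) *and let $H$ be local. Put $\delta=0$ if $w=1$, and $\delta=N^{-\gamma}$ otherwise. For every $n\ge0$ and every rule, w.o.p., for all intervals $B$,*

$$\sum_{k\in B}H(\xi_n^k,\xi_n^{k+1},\dots)=|B|\,\Lambda_n(H)+O^*\big(\sqrt{|B|}+\delta|B|\big).$$

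*The same holds for $\hat\xi_n$ and $\hat\Lambda_n$.*

*Proof.* For $\xi_0$, apply Hoeffding's inequality along each residue class modulo $w$. The same argument, conditionally on the past, carries the statement from $\hat\xi_{n-1}$ to $\xi_n$. It remains to prove it for $\hat\xi_{n-1}$, knowing it for all earlier sequences.

Just before the mutation producing them, the $\xi_{n-1}^k$ are conditionally independent with laws

$$\nu_k=K_{n-1}(\hat\xi_{n-2}^k,\cdot)\qquad(\nu_k=\eta_0\text{ if }n=1). \tag{4}$$

These laws satisfy condition (A1) of the appendix w.o.p., for a large enough exponent $\kappa=\kappa_0$. For $n=1$ this is clear. For $n\ge2$, it follows from the statement for $\hat\xi_{n-2}$ and the indicator of $A_{n-1}$. Next, the statement for $\xi_{n-1}$ and $H=g_n$ gives, w.o.p. and uniformly in $|t|\le T$,

$$\alpha(t)=\alpha_n+O^*(N^{-\gamma}). \tag{5}$$

Set $\beta=1/\alpha(t_n)$ and $\beta_0=1/\alpha_n$. Then $\mathcal S_\beta H=(\beta/\beta_0)\mathcal S_{\beta_0}H+O^*(\delta)$. This is exact when $w=1$, and follows from (5) and (11) otherwise.

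Up to $O(1)$ elements, an interval $B$ of offspring is the progeny of an interval $B'$ of parents, with $|B'|=O(|B|)$. Estimate (10) holds for all combs at once, and so for the one chosen by the rule. Combining it with the induction hypothesis for $\mathcal S_{\beta_0}H$ yields

$$\sum_{i\in B}H(\hat\xi_{n-1}^i,\dots)=\frac\beta{\beta_0}|B'|\,\hat\Lambda_{n-1}(H)+O^*\big(\sqrt{|B|}+\delta|B|\big).$$

The case $H=1$ gives $(\beta/\beta_0)|B'|=|B|+O^*(\sqrt{|B|})$, which completes the induction. ∎

**Lemma 3.2.** *Assume* (S)*. The series* (2) *converges uniformly. Its sum is even, $1$-periodic, Lipschitz and positive definite, and has mean zero. For $\kappa$ large enough, the laws* (4) *satisfy* (A1)–(A3) *w.o.p., with $g=g_n$, $\alpha_0=\alpha_n$ and $R=R_n$.*

*Proof.* Every $q_j$ is even and periodic in $v$, with mean zero. The function

$$b(v)=\int_0^1\big(\{s\}-\tfrac12\big)\big(\{s+v\}-\tfrac12\big)ds=\tfrac12\big(\{v\}^2-\{v\}+\tfrac16\big)$$

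is Lipschitz. Hence, for $j\ge1$,

$$\int_0^1d_1(s)d_{1+j}(s+v)\,ds=\Gamma\big(v+\beta_0(F_j-F_1)\big),$$

where $\Gamma$ depends only on $(x_1,x_{1+j})$, has mean zero, and is uniformly bounded and Lipschitz. Suppose the $x_k$ are independent and $i$ of the laws of $x_2,\dots,x_j$ are smooth. By Lemma A.1(a), the supremum norm and the Lipschitz constant of $v\mapsto\mathbb Eq_j(v;x)$ are at most $Ce^{-ci}$. For $n=1$ one has $i=j-1$.

For $n\ge2$, the coordinates under $\Lambda_{n-1}$ are independent given a parent sequence of law $\hat\Lambda_{n-2}$. Let $H$ indicate that fewer than $\log^2N$ of the parents numbered $2,\dots,\lceil\log^{\kappa_0}N\rceil+1$ lie in $A_{n-1}$. By (A1), the sum of $H$ along $\hat\xi_{n-2}$ vanishes w.o.p. Lemma 3.1 then forces $\hat\Lambda_{n-2}(H)=O^*(N^{-\gamma})$.

Apply this bound with the largest $N$ such that $\lceil\log^{\kappa_0}N\rceil<j$. It shows that the $j$th term of (2) has supremum norm and Lipschitz constant at most $C\exp(-cj^{1/\kappa_0})$. Thus the series converges to a Lipschitz function. With $\kappa=2\kappa_0$, its tail beyond $\ell=\lceil\log^\kappa N\rceil$ is negligible.

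Condition (A1) persists when $\kappa$ is increased. Conditions (A2) and (A3) are now immediate for $n=1$. For $n\ge2$, (A2) is Lemma 3.1 for $\hat\xi_{n-2}$ and $H=K_{n-1}g_n$. The quantity $R^k(v)$ in (A3) is a local function of the parents, and is $O(\ell)$-Lipschitz in $v$. So (A3) follows from Lemma 3.1 applied for each $v\in N^{-1}\mathbb Z\cap[0,1]$.

Finally, take laws satisfying (A1)–(A3) and let $D(s)=\sum_kd_k(\beta_0,s)$. The function $v\mapsto N^{-1}\mathbb E\int_0^1D(s)D(s+v)\,ds$ is positive definite and equals $N^{-1}\sum_kR^k(v)+o(1)$. Its limit $R_n$ is therefore positive definite. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, Theorem A.1 applies conditionally on the past, outside an event of negligible probability.

Let $\mathcal T$ be as in that theorem, and let $\mathcal M(z)=\max_iL_i(z)$ be the maximum of at most $N^{30}$ affine functions on $\mathbb R^{\mathcal T}$ whose linear parts have $\ell^1$ norm at most 2. For $\mu\ge1$, the function $\mu^{-1}\log\sum_ie^{\mu L_i}$ is within $30\mu^{-1}\log N$ of $\mathcal M$. For $r\le3$, the absolute values of its $r$th partial derivatives sum to at most $C\mu^{r-1}$; see [4, 5]. Compose it with a smooth step of width $1/\mu$, so that $\Theta\le C\mu^3$, and take for $\mu$ a small power of $N$. Theorem A.1 gives, with $\varepsilon=CN^{-c}$ and for all $x$,

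$$\mathbb P(\mathcal M(G_n)\le x-\varepsilon)-\varepsilon\le\mathbb P(\mathcal M(Y)\le x)\le\mathbb P(\mathcal M(G_n)\le x+\varepsilon)+\varepsilon. \tag{6}$$

Moreover, by (9), w.o.p.,

$$|Y(\tau)-Y(\tau')|=O^*(N^{-1/2})\quad\text{whenever }|\tau-\tau'|\le N^{-6}. \tag{7}$$

So $\mathcal C_T$ may be replaced by an $N^{-6}$-net, which needs at most $N^{14}$ points.

(i) Finite-dimensional convergence follows from Theorem A.1. Apply (6) to the differences $z_\tau-z_{\tau'}$ between net points at distance at most $\delta$. Together with (7) and the continuity of $G_n$, this gives asymptotic equicontinuity.

(ii) By (3), the variables $G_n(t,u(t))$, $t\in\mathbb Z$, are independent with law $\mathcal N(0,\sigma^2)$. Nazarov's inequality [8] states that a centred Gaussian vector $G$ in $\mathbb R^p$, with variances at least $\sigma^2$, satisfies

$$\mathbb P(G\le z+\varepsilon)-\mathbb P(G\le z)\le\varepsilon\big(\sqrt{2\log p}+2\big)/\sigma .$$

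Combine it with (6) for $\max_t\big(Y(t,u(t))-\sigma z_t\big)$.

(iii) By (6) and (7), it suffices to prove the claim for $G_n$. The maximum over the integers is that of $2\lfloor T\rfloor+1$ independent Gaussian variables, so it is $\sigma\sqrt{2\log T}+o_P(1)$.

For the upper bound, cover $\mathcal C_T$ by $O(T\delta^{-2})$ squares of side $\delta=(\log T)^{-2}$. By a union bound, the maximum over their corners is at most $\sigma\sqrt{2\log T}+o_P(1)$. Since $R_n$ is Lipschitz, $\mathbb E(G_n(\tau)-G_n(\tau'))^2\le C|\tau-\tau'|$. By Dudley's bound and the Borell–TIS inequality [1], the oscillation on one square exceeds $C\sqrt\delta\,(1+x)$ with probability at most $e^{-x^2}$. The largest oscillation is therefore $O_P(\sqrt{\delta\log T})=o_P(1)$. ∎

*Proof of Theorem 3.2.* The error is split into mutation and selection terms in the usual way [7]. Let $S_p=N^{-1/2}\sum_kh_p(\xi_p^k)$, which is $O^*(1)$ w.o.p. by Lemma 3.1. Set $\Xi^0=S_0$ and

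$$\Xi^p=N^{-1/2}\sum_k\big(h_p(\xi_p^k)-K_ph_p(\hat\xi_{p-1}^k)\big),\qquad p\ge1.$$

By the definition of $h_{p-1}$,

$$S_p=\Xi^p+Y_p^N(K_ph_p;t_p,u_p)+\frac{\alpha_p}{\alpha(t_p)}S_{p-1}.$$

Using (5) and $\mathcal E_N=(N/N_n)S_n$, one obtains

$$\mathcal E_N=\Xi_N+\sum_{p=1}^nY_p^N(K_ph_p;t_p,u_p)+o_P(1),\qquad \Xi_N=\sum_{p=0}^n\Xi^p. \tag{8}$$

Given the past, $\Xi^p$ is a sum of independent centred terms of size $O(N^{-1/2})$. By Lemma 3.1, its conditional variance tends in probability to the corresponding term of $V_n(f)$, whatever the rule. Its conditional characteristic function thus has a deterministic Gaussian limit. Successive conditioning gives $\Xi_N\Rightarrow\mathcal N(0,V_n(f))$. Part (i) now follows from (8) and Theorem 3.1, applied to $\pm K_ph_p$.

For (ii), let $t_p$ be the smallest point of $N^{-6}\mathbb Z\cap[-T,T]$ that minimizes

$$\big|Y_p^N(K_ph_p;t,u_p)-\theta\,\sigma_p(K_ph_p)\sqrt{2\log T}\big|.$$

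This grid contains the integers of $[-T,T]$. By Theorem 3.1(iii), the field on it comes within $o_P(1)$ of both $\pm\sigma_p(K_ph_p)\sqrt{2\log T}$. By (7), it moves by steps of size $O^*(N^{-1/2})$. The minimum is therefore $o_P(1)$, and (8) concludes the proof. ∎

## 4. Comparisons

### 4.1. When the selection error does not vanish

**Proposition 4.1.** *Assume* (S)*. For $n=1$, suppose that $g_1$ has no atoms and $f$ is not almost surely constant under $\eta_0$. For $n\ge2$, suppose that $g_n$ has no atoms under any $K_{n-1}(x,\cdot)$, and that $\hat\eta_{n-2}\big(K_{n-1}(f^2)-(K_{n-1}f)^2\big)>0$. Then $\sigma_n(f)>0$.*

*Proof.* Expand each $q_j$ into translates of $b$. The untranslated function $b(v)$ occurs only in $q_0$ and $q_1$, with total coefficient $2f(x_1)^2-2f(x_1)f(x_2)$. By Lemma 3.1, $\Lambda_{n-1}$ is shift invariant. So the mean of this coefficient is $\Lambda_{n-1}\big((f(x_1)-f(x_2))^2\big)$, which is positive because $x_1$ and $x_2$ are independent given their parents.

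Every other term is translated by $\pm\beta_0$ times a nonempty sum of weights, which has no atoms. Its expectation is therefore differentiable at $v=0$. So is the sum of these expectations, since their Lipschitz constants are summable. As $b$ is not differentiable at $0$, neither is $R_n$. Thus $R_n\not\equiv0$, and positive definiteness gives $R_n(0)>0$. ∎

### 4.2. Fixed and empirical normalization

Take $n=1$ and an independent uniform $U$. The process studied in [11] is $Z^N(\alpha)=N^{-1/2}\sum_kd_k(1/\alpha,U)$, with $x_k=\xi_0^k$ and $g=g_1$. The error of the ordinary algorithm is $Z^N(\bar g)$, where $\bar g=F_1^N/N$.

**Corollary 4.1.** *Assume* (S) *and $\sigma=\sigma_1(f)>0$. Then $\big(Z^N(\bar g),Z^N(\alpha_1)\big)$ converges in law to a pair of independent $\mathcal N(0,\sigma^2)$ variables. Moreover, $\sup_{\alpha\in I}Z^N(\alpha)\to\infty$ in probability, for every neighbourhood $I$ of $\alpha_1$.*

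*Proof.* Take $T=N^{3/4}$. The second claim follows from Theorem 3.1(iii) and (5).

For the first, condition on $U$. When the total weight is $y$, the two combs correspond to $t=0$ and $t'=y/\alpha_1-N$. By the central limit theorem, the total weight belongs to

$$\mathcal Y'=\{y:N^{0.45}\le|y-\alpha_1N|\le N^{0.51}\}$$

with probability tending to one. Since $R_1$ has a bounded primitive, for $y\in\mathcal Y'$ the integral in (13) for this pair of combs is $O(1/|t'|)=O(N^{-0.45})$. Remark A.1 therefore applies, with $G^j$ a pair of independent $\mathcal N(0,\sigma^2|I_j|)$ variables. ∎

Thus $Z^N$ is not tight in $\alpha$, and $Z^N(\bar g)-Z^N(\alpha_1)$ converges in law to $\mathcal N(0,2\sigma^2)$. This limit does not change when a constant is added to $f$, because $\sum_kd_k$ telescopes for constant $f$. It therefore cannot be given by the formula obtained by formal differentiation in [11, Remark 3.4], which is proportional to $\eta_1(f)$.

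### 4.3. Simple random sampling

Suppose instead that the offspring are the first $N+t$ terms of a single sequence of independent draws from the weighted sample. By Kolmogorov's inequality, the normalized errors for all integers $|t|\le T$ are within $O_P(\sqrt{T/N})$ of each other. A tolerance $T=o(N)$ then has no asymptotic effect on the error of the step. For systematic sampling, Theorem 3.1 shows that $T=1$ already offers three asymptotically independent errors.

## Appendix A. Uniform results for the chain of phases

Let $|N'-N|\le N^{1-\gamma}+1$, and let $x_1,\dots,x_{N'}$ be independent with laws $\nu_k$. Write $\mathcal F_k=\sigma(x_1,\dots,x_k)$. The function $g$ lies between two positive constants and $f$ is bounded. Fix $\alpha_0=1/\beta_0>0$, and set $\ell=\lceil\log^\kappa N\rceil$ with $\kappa\ge2$.

In this appendix a comb is a pair $(\beta,u)\in[\beta_0/2,2\beta_0]\times[0,1]$. Its phases $s_k=u+\beta F_k$ form a Markov chain modulo one. With the notation of Section 2.3, put

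$$D_B(\beta,u)=\sum_{k\in B}d_k(\beta,u),\qquad R^k(v)=\sum_{j=0}^\ell\mathbb E\,q_j(v;x_k,x_{k+1},\dots).$$

Let $R$ be a fixed even, $1$-periodic, Lipschitz, positive definite function. Three conditions are used, in which $B$ is any interval of indices.

- **(A1)** Any $\ell$ consecutive laws include at least $\log^2N$ that are $(\rho,\lambda)$-smooth for $g$.
- **(A2)** $\sum_{k\in B}\nu_k(g)=\alpha_0|B|+O^*(\sqrt{|B|})$.
- **(A3)** $\sum_{k\in B}R^k(v)=|B|R(v)+O^*(\sqrt{|B|}+N^{-\gamma}|B|)$, uniformly in $v$.

**Lemma A.1.** *(a) If $i$ of the laws $\nu_{k+1},\dots,\nu_l$ are smooth, then $\beta(F_l-F_k)$ modulo one is within $Ce^{-ci}$ of the uniform law in total variation.*

*(b) Assume* (A1) *and let $H$ be local. The following hold w.o.p., simultaneously for all intervals $B$, all combs $(\beta,u)$, and all combs $(\beta',u')$ within distance $N^{-5}$ of $(\beta,u)$:*

$$D_B(\beta,u)=O^*(\sqrt{|B|}),\qquad D_B(\beta,u)-D_B(\beta',u')=O^*(1), \tag{9}$$

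$$\sum_{i\text{ offspring of }B}H(\hat x_i,\hat x_{i+1},\dots)=\sum_{k\in B}\mathcal S_\beta H(x_k,x_{k+1},\dots)+O^*(\sqrt{|B|}). \tag{10}$$

*Proof.* (a) Choose $r\ge2$ with $r\lambda\beta_0\ge4$. A sum of $r$ independent uniform variables on intervals of length $\beta\lambda$ has a density bounded below on some unit interval, uniformly in $\beta$. So the contribution of any $r$ smooth weights, taken modulo one, dominates a fixed multiple $\epsilon$ of the uniform law. The distance is at most $(1-\epsilon)^{\lfloor i/r\rfloor}$.

(b) By (a) and (A1), the phase $s_k$ is uniform given $\mathcal F_{k-\ell}$, up to a negligible error.

First fix a comb. Let $\varphi(s;x_1,\dots,x_w)$ be $O^*(1)$ and periodic in $s$, with $w=O^*(1)$ and $\int_0^1\varphi\,ds\equiv0$. For $k>\ell$, the variable $\varphi(s_{k-1};x_k,\dots,x_{k+w-1})$ has negligible mean given $\mathcal F_{k-1-\ell}$. Azuma's inequality along residue classes modulo $w+\ell$ shows that its sum over $B$ is $O^*(\sqrt{|B|})$ w.o.p.

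Apply this to $d_1$, and to the integrand of (1) minus $\mathcal S_\beta H$. A union bound gives (10) and the first part of (9), for all $B$ and all combs in a grid of mesh $N^{-5}$.

Next, for a comb of the grid, call $k$ *critical* if $s_k$ is within $N^{-3}$ of an integer. Given $\mathcal F_{k-\ell}$, this has probability at most $3N^{-3}$. So a residue class modulo $\ell$ contains $\ell$ critical indices beyond $\ell$ with probability at most $(6N^{-2})^\ell$. Hence, w.o.p., every comb of the grid has $O(\ell^2)$ critical indices.

Moving such a comb by $O(N^{-5})$ moves each phase by $O(N^{-4})$, so $\lfloor s_k\rfloor$ changes only at critical indices. This proves (9). It also shows that the left side of (10) changes by $O^*(1)$.

Finally, the integrand of (1) depends on $(\beta,s)$ only through $\lfloor s+\beta F_k\rfloor$, $k\le Cw$. These integers agree for $\beta$ and $\beta'$ outside a set of $s$ of measure $Cw^2|\beta-\beta'|$. Therefore, for all frequencies $\beta$ and $\beta'$,

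$$\mathcal S_\beta H-\mathcal S_{\beta'}H=O^*(|\beta-\beta'|), \tag{11}$$

and (10) extends to all combs. ∎

Now divide the indices into $J=\lfloor N^{0.4}\rfloor$ blocks $B_j=(a_{j-1},a_j]$, where $a_j=\lfloor jN'/J\rfloor$. Set $I_j=[a_{j-1}/N',a_j/N']$ and $\mathcal Y=\{y:|y-\alpha_0N'|\le N^{0.51}\}$. For $y\in\mathcal Y$ and $\tau=(t,u)\in\mathcal C_T$, define

$$X_j^y(\tau)=N^{-1/2}D_{B_j}\Big(\frac{N+t}y,u\Big),\qquad W_j=\sum_{k\in B_j}\big(g(x_k)-\nu_k(g)\big).$$

Write $\mathbb E_j$ for expectation given $\mathcal F_{a_{j-1}}$.

**Lemma A.2.** *Assume* (A1)–(A3)*. Uniformly in $j$, $y$, $\tau$ and $\tau'=(t',u')$,*

$$\mathbb E_jX_j^y(\tau)=O^*(N^{-1/2}),\qquad \mathbb E_j\big[X_j^y(\tau)W_j\big]=O^*(N^{-1/2}). \tag{12}$$

*On the event $|F_{a_{j-1}}-\alpha_0a_{j-1}|\le N^{0.51}$, which holds w.o.p.,*

$$\mathbb E_j\big[X_j^y(\tau)X_j^y(\tau')\big]=\int_{I_j}R\big(u'-u+(t'-t)z\big)dz+O(N^{-0.4-c}). \tag{13}$$

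*Proof.* Let $d_k$ and $d_k'$ be the summands for the two combs. Their frequencies $\beta$ and $\beta'$ are $\beta_0+O(N^{-\gamma})$. Write $a=a_{j-1}$.

For $k>a+\ell$, $\mathbb E_jd_k$ is negligible, which gives the first part of (12). For the second, $\mathbb E_j[d_k(g(x_l)-\nu_l(g))]$ vanishes if $l>k$. If $l\le k$ and $k>a+2\ell+1$, some run of $\ell$ indices in $(a,k)$ avoids $l$. Integrating over this run first shows that the term is negligible. Only $O(\ell^2)$ terms remain.

For (13), put $v=u'-u$ and $h=\beta'-\beta=(t'-t)/y$. Products $d_kd_l'$ with $|k-l|>\ell$ have negligible conditional mean. The other products within $O(\ell)$ of an end of the block contribute $O(\ell^2)$.

For each remaining $k$, condition on $\mathcal F_{k-1-\ell}$. Then $v_k=v+hF_{k-1-\ell}$ is known. The phase $s=u+\beta F_{k-1}$ is independent of $x_k,x_{k+1},\dots$, and is uniform modulo one up to a negligible error. For $k-1\le l\le k+\ell$,

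$$u+\beta F_l=s+\beta_0(F_l-F_{k-1})+O^*(N^{-\gamma}),$$

$$u'+\beta'F_l=s+v_k+\beta_0(F_l-F_{k-1})+O^*(N^{-\gamma}).$$

Dropping these errors changes the fractional parts by $O^*(N^{-\gamma})$, unless a main term is within $O^*(N^{-\gamma})$ of an integer. That exception has probability $O^*(N^{-\gamma})$. Consequently,

$$\mathbb E\Big[d_kd_k'+\sum_{i=1}^\ell\big(d_kd_{k+i}'+d_k'd_{k+i}\big)\,\Big|\,\mathcal F_{k-1-\ell}\Big]=R^k(v_k)+O^*(N^{-\gamma}).$$

Since $R^k$ is $O(\ell)$-Lipschitz, the left side of (13) equals

$$N^{-1}\,\mathbb E_j\sum_{k\in B_j}R^k(v+hF_k)+O^*(N^{-0.4-\gamma}).$$

Cut $B_j$ into pieces $P$ whose lengths are of order $N^{\gamma/2}$. On each piece, $hF_k$ varies by $O(N^{-\gamma/2})$. By (A2) and Hoeffding's inequality, the weight of $P$ is $\alpha_0|P|(1+O^*(N^{-\gamma/4}))$ w.o.p. Applying (A3) to each piece gives, w.o.p. and up to an error $O^*(N^{-0.4-\gamma/4})$,

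$$\frac1N\sum_{k\in B_j}R^k(v+hF_k)=\frac1{\alpha_0N}\int_{F_a}^{F_{a_j}}R(v+hz)\,dz=\frac y{\alpha_0N}\int_{F_a/y}^{F_{a_j}/y}R\big(v+(t'-t)z\big)dz .$$

Here $y/(\alpha_0N)=1+O(N^{-\gamma})$. The weight of the block is $\alpha_0|B_j|+O^*(N^{0.3})$ w.o.p. So, on the stated event, the limits of integration are within $O(N^{-0.49})$ of the endpoints of $I_j$. Since $R$ is bounded, (13) follows. The stated event holds w.o.p. by (A2) and Hoeffding's inequality. ∎

Let $F=F_{N'}$ be the total weight, and let

$$Y(t,u)=N^{-1/2}\sum_{k\le N'}d_k\Big(\frac{N+t}F,u\Big).$$

Let $G$ be the centred Gaussian field with covariance (3), with $R$ in place of $R_n$.

**Theorem A.1.** *Assume* (A1)–(A3)*. Let $\mathcal T\subset\mathcal C_T$ have at most $N^{14}$ points, and let $\Psi:\mathbb R^{\mathcal T}\to[-1,1]$ be of class $C^3$. Suppose that, for $r=1,2,3$, the absolute values of its $r$th partial derivatives sum to at most $\Theta$ at every point, where $\Theta\ge1$. Then*

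$$|\mathbb E\Psi(Y)-\mathbb E\Psi(G)|\le C\,\Theta N^{-c}.$$

*Proof.* Write $G=\sum_jG^j$, where the $G^j$ are centred Gaussian vectors, independent of each other and of the particles, with covariance given by the integral in (13). Let $[y]$ be the point of $\mathcal Y$ nearest to $y$. Since $F\in\mathcal Y$ w.o.p., one has $Y=\sum_jX_j^{[F]}$ w.o.p.

Set $\zeta_j=\sup_{y\in\mathcal Y}\|X_j^y\|_\infty+\|G^j\|_\infty$. By (9), the bound $|D_B|\le CN$ and Gaussian tail bounds, for each fixed $r$,

$$\|\zeta_j\|_{L^r}=O^*(N^{-0.2}),\qquad \|W_j\|_{L^r}=O(N^{0.3}).$$

*Step 1: the last blocks smooth the total weight.* Let $J_0=J-\lceil N^{0.3}\rceil$. The blocks after $J_0$ contain of order $N^{0.9}$ particles. By (9), they contribute $O^*(N^{-0.05})$ to $Y$ in the uniform norm, w.o.p. The same is true for $G$. They can therefore be removed from both sums, though their weights are kept in $F$.

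Realize each smooth weight in these blocks as a uniform variable with probability $\rho$. By (A1), w.o.p. at least $2m$ of them are uniform, for a deterministic $m$ with $1/m=O^*(N^{-0.9})$. The density $\phi$ of a sum of $m$ uniform variables on $[0,\lambda]$ is unimodal with maximum $O(m^{-1/2})$. Hence $\|\phi'\|_1=O(m^{-1/2})$.

For $j\le J_0$, the variable $F-F_{a_{j-1}}-W_j$ is independent of $\mathcal F_{a_j}$. Up to a negligible error in total variation, it has a density $p_j$ that is a mixture of translates of $\phi*\phi$. Thus

$$\|p_j'\|_1=O^*(N^{-0.45}),\qquad\|p_j''\|_1=O^*(N^{-0.9}).$$

*Step 2: exchange of one block.* For $0\le j\le J_0$, let

$$Y^j=\sum_{i\le j}X_i^{[F]}+\sum_{j<i\le J_0}G^i.$$

The true total weight $F$ is used in all these vectors. Both $Y^j$ and $Y^{j-1}$ depend on the particles after $a_j$ only through $F$. Write

$$a=a_{j-1},\qquad X=X_j^{[y]},\qquad Q=\sum_{i<j}X_i^{[y]}+\sum_{j<i\le J_0}G^i .$$

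Then, up to a negligible term,

$$\mathbb E\Psi(Y^j)-\mathbb E\Psi(Y^{j-1})=\mathbb E\int\big[\Psi(Q+X)-\Psi(Q+G^j)\big]\,p_j(y-F_a-W_j)\,dy.$$

The bracket equals

$$\Psi'(Q)[X-G^j]+\tfrac12\Psi''(Q)\big[X^{\otimes2}-(G^j)^{\otimes2}\big]+O(\Theta\zeta_j^3).$$

For fixed $y$, both $Q$ and $F_a$ are determined by $\mathcal F_a$ and the $G^i$ with $i>j$, so Lemma A.2 can be used conditionally on them. The three terms are bounded as follows.

- *Linear term.* Replace $p_j(y-F_a-W_j)$ by $p_j(y-F_a)-W_jp_j'(y-F_a)$. This costs at most $\Theta\,\mathbb E[\zeta_jW_j^2]\,\|p_j''\|_1=O^*(\Theta N^{-0.5})$. In what is left, $G^j$ contributes zero, and $X$ contributes $O^*(\Theta N^{-0.5})$ by (12).
- *Quadratic term.* Replace the density by $p_j(y-F_a)$. This costs at most $\Theta\,\mathbb E[\zeta_j^2|W_j|]\,\|p_j'\|_1=O^*(\Theta N^{-0.55})$. What is left is $O(\Theta N^{-0.4-c})$ by (13).
- *Remainder.* It contributes $O^*(\Theta N^{-0.6})$.

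Summing over $j\le J_0\le N^{0.4}$ completes the proof. ∎

**Remark A.1.** The vectors $X_j^y$ enter this proof only through (9), (12) and (13), which are uniform over combs. The coordinates $t\in[-T,T]$ may therefore be measurable functions of $y$. One may also replace $\mathcal Y$ by a closed subset $\mathcal Y'$, at an extra cost $2\,\mathbb P(F\notin\mathcal Y')$. It suffices that the covariance of $G^j$ does not depend on $y$ and agrees with the integral in (13) up to $O(N^{-0.4-c})$, uniformly on $\mathcal Y'$.
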